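# Optimistic Concurrency Control for Collapsed Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsed Gibbs sampling is commonly described as inherently sequential, and parallel implementations typically read stale counts or run a different Markov chain. We show that optimistic concurrency control reproduces the random-scan sampler exactly, update for update, in few parallel rounds. For latent Dirichlet allocation (LDA) with fixed priors and documents of length at most $L$, a sweep takes $L^2$ times polylogarithmically many rounds. This holds for every corpus, number of topics and initial state. For documents of any length, and for a general class of Dirichlet-multinomial models, the number of rounds is bounded, up to polylogarithmic factors, by the number of sweeps plus the drop in KL divergence to the posterior. Neither bound assumes weak dependence or rapid mixing. In contrast, one LDA sweep in corpus order is P-hard, even with two topics and two-word documents.

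---

Pan, Gonzalez, Jegelka, Broderick and Jordan [1] proposed **optimistic concurrency control** (OCC) [2] as a way to distribute a learning algorithm while preserving its serial behavior. Collapsed Gibbs sampling is one of their motivating examples. Their algorithms, however, treat DP-means, BP-means and online facility location, where few operations in a pass change the global state. Their scalability theorem also assumes well-separated clusters.

The sampler itself looks like a poor candidate for OCC. In LDA [3], every update reads all the topic totals, and every change of label writes two of them, so locking allows essentially no concurrency. The general theorem of Liu and Yin [4] on exact parallel simulation does not help either. It needs a bounded Dobrushin influence norm, and for LDA on $N$ tokens that norm can be $\Omega(N)$.

We show that the sampler is nevertheless highly parallel. An update is very influential only when some count is about to grow quickly. Under a random scan, counts cannot shrink quickly, and this limits how often they can grow quickly. Our contributions are:

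1. An exact simulation of the LDA sampler with $\tilde O(L^2)$ depth and near-linear work per sweep, from any state.
2. A bound for general count models in which every round beyond a polylogarithmic number per sweep is paid for by progress toward the posterior.
3. A bound for Dirichlet process mixtures in terms of the number of clusters, without separation.
4. A P-hardness theorem for the usual fixed scan, which explains the need for a random order.

## 1 Optimistic Concurrency Control

A state $z$ assigns a label to each of $N$ items. Let $\pi$ be the posterior and $p_i(\cdot\mid z)$ the conditional law of label $i$ given the others. **Transaction** $t$ has a seed consisting of a uniform item $i_t$ and independent standard exponentials $E_{t,k}$. Seeds are independent of each other and of the initial state. In state $z$, the transaction gives item $i_t$ the label
$$\mathrm{Draw}_t(z)=\operatorname*{argmin}_k\; E_{t,k}/p_{i_t}(k\mid z).$$
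Serial execution produces the random-scan Gibbs path $z^0,z^1,\dots,z^H$. A sweep is $N$ transactions, and we run $T\ge1$ sweeps, so $H=TN$.

### 1.1 The OCC Pattern for Sampling

Since read and write sets nearly always overlap, we validate outcomes. A transaction is in conflict only if re-executing it changes its label.

> **Algorithm 1: OCC Gibbs.** Parameters: window size $B$ and rounds per epoch $m$.
>
> Repeat the following epoch until all $H$ transactions are committed.
>
> 1. Let $z$ be the committed state. The window is the next $B$ transactions, or all remaining ones if there are fewer. Set $k^0_u=z_{i_u}$ for each $u$ in the window.
> 2. For rounds $j=1,\dots,m$, compute $k^j_u=\mathrm{Draw}_u(\hat z^{j-1}_{u-1})$ for all $u$ in parallel. Here $\hat z^{j}_{u}$ is $z$ after the writes $z_{i_v}\leftarrow k^j_v$, applied in order for $v\le u$ in the window.
> 3. Commit the labels $k^m_u$ up to and including the first $u$ with $k^m_u\ne k^{m-1}_u$, or all of them if there is none. Abort the rest, keeping their seeds.

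The window size $B$ plays the role of $Pb$ in [1]. Step 2 is fixed-point iteration with shared randomness, as in [4]. Our contribution is the analysis.

## 2 OCC for Collapsed Gibbs Sampling

### 2.1 OCC Latent Dirichlet Allocation

The items are tokens. Token $i$ lies in document $d_i$ and is an instance of word $w_i$, from a vocabulary of size $V$. With $K$ topics,
$$p_i(k\mid z)\propto\frac{(n^{-i}_{d_ik}+\alpha)(n^{-i}_{w_ik}+\beta)}{n^{-i}_k+V\beta}.$$
Here $n_{dk}$, $n_{wk}$ and $n_k$ count the tokens with label $k$ in document $d$, of word $w$, and overall. The superscript $-i$ omits token $i$.

### 2.2 OCC Count Models

A **count model** has a finite set $\mathcal A$ of counters and at most $K$ labels per item. Giving item $i$ label $k$ increments a set $A(i,k)$ of at most $r$ counters. With $n_a(z)=|\{i:a\in A(i,z_i)\}|$, the posterior is
$$\pi(z)\propto\prod_i\phi_i(z_i)\prod_{a\in\mathcal A}\Gamma(n_a(z)+\alpha_a)^{\epsilon_a},$$
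where $\phi_i>0$, $\epsilon_a=\pm1$, and $\alpha_a\ge\alpha_0$ for some $\alpha_0\in(0,1]$. Thus
$$p_i(k\mid z)\propto W_i(k\mid z)=\phi_i(k)\prod_{a\in A(i,k)}(n_a^{-i}+\alpha_a)^{\epsilon_a}.$$
LDA has $r=3$. The author-topic model and the mixed-membership blockmodel, with pairs as labels, have $r=4$.

To execute a round, sort the tentative writes by item and time to find their increments and decrements. Then sort these by counter and time, and take prefix sums. Each transaction finds its counts by binary search. With unit-cost real arithmetic and random draws, a round takes polylogarithmic depth and $BrK$ work, up to logarithmic factors.

### 2.3 OCC Dirichlet Process Mixtures

In the collapsed sampler for a Dirichlet process (DP) mixture [5], point $x_i$ joins a cluster $C$ of other points with weight $W_i(C)=|C|f(x_i\mid C)$, where $f$ is the predictive density. It opens a cluster with weight $\alpha f(x_i\mid\emptyset)$. A cluster opened by transaction $t$ receives the fresh label $t$.

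For $\kappa\ge1$, call the mixture **$\kappa$-stable** if
$$|\ln W_i(C\cup\{j\})-\ln W_i(C)|\le\kappa/|C|$$
for all nonempty $C$ and distinct $i,j\notin C$. For example, consider spherical Gaussian clusters of variance $\sigma^2$ in $\mathbb R^D$ with a spherical Gaussian prior. Let $\mathrm{diam}$ be the diameter of the data together with the prior mean. One point moves the predictive mean by at most $\mathrm{diam}/|C|$ and its variance by at most $\sigma^2/|C|^2$, so $\kappa=O(D+\mathrm{diam}^2/\sigma^2)$.

## 3 Analysis of Correctness and Scalability

Correctness requires no assumptions.

**Theorem 3.1 (Serializability).** *Algorithm 1 commits exactly the path of the serial sampler with the same seeds.*

The proof is in Appendix A.

**Scalability.** Assume $N\ge16$. For a count model, set $m=\lceil40\ln(H|\mathcal A|)\rceil$ and let $\tilde O$ hide a factor $(m/\alpha_0)^{O(r)}$. This factor is polylogarithmic for fixed $r$ and $\alpha_0$. Let $\nu_t$ be the law of $z^t$, and put
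$$\Delta=\mathrm{KL}(\nu_0\|\pi)-\mathrm{KL}(\nu_H\|\pi).$$

**Theorem 3.2 (Count Model Scalability).** *For every count model and initial law, the expected number of rounds is at most*
$$mTN/B+\tilde O(X),$$
*where $X$ may be any of the following:*

- *(a) $X=TL^2$, if the model is LDA with documents of length at most $L$;*
- *(b) $X=T+\Delta$;*
- *(c) $X=T\sqrt{NK}$.*

*Bounds (a) and (c) also hold with probability at least $1-1/H$.*

Taking $B=\lceil N/L^2\rceil$ in (a) gives depth $\tilde O(L^2)$ and work $\tilde O(NK)$ per sweep. The numbers of documents, words and topics enter the depth only through logarithms.

Part (b) has no dependence on document length. At stationarity it gives polylogarithmically many rounds per sweep on every corpus. Because it involves the *drop* in divergence, it also applies to a chain that has settled in one mode, far from $\pi$. For LDA, changing one label changes $\pi$ by a factor at most $(1+N/\alpha_0)^3$, so $\Delta\le\ln(1/\min\pi)=\tilde O(N)$. Runs with $T\ge N$ therefore average polylogarithmically many rounds per sweep from any start, even when mixing takes exponential time.

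The proof (Appendix B) bounds the number of rounds by the time integral of the largest relative growth rate of a counter. For (a), we compare every topic with the smallest one. For (b), we use that rapid growth, run backward, is rapid collapse, which is unlikely from every state.

The next result is the counterpart, for the sampler, of the DP-means bound in [1]. Its proof is in Appendix C.

**Theorem 3.3 (DP Mixture Scalability).** *For a $\kappa$-stable DP mixture, take $m=\lceil40\ln H\rceil$. Let $\bar K$ be the maximum over $t\le H$ of the expected number of clusters in $z^t$. From any start, the expected number of rounds is at most*
$$2mTN/B+O\big(m^2\kappa\bar K(T+\ln N)\big).$$

**Limits.** The usual LDA implementation visits each token once, document by document. Part (a) has no analogue for this scan, for any parallel algorithm, unless every problem in P has a bounded-error algorithm of polylogarithmic depth and polynomial work.

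**Theorem 3.4 (Hardness of Corpus Order).** *Let $K=2$, $L=2$, $\alpha=1/2$ and $\beta=1$. Suppose that, given a corpus and an initial state, the state after one sweep in corpus order can be sampled within total variation $1/10$ in polylogarithmic depth and polynomial work. Then $\mathrm P\subseteq\mathrm{BPNC}$.*

Under a random scan, Algorithm 1 does need some power of $L$ away from equilibrium.

**Proposition 3.5.** *For arbitrarily large $L$, there are LDA instances with $K=2$, $\alpha=\beta=1$ and $N=L^{O(1)}$, and initial states, on which Algorithm 1 needs $\Omega(L^{1/5})$ rounds for one sweep with probability $1-o(1)$, for every $B$.*

Both are proved in Appendix D.

## 4 Related work

Distributed LDA systems such as [6, 7] sample from stale counts, which changes the chain. De Sa et al. [8] bound the bias of asynchronous Gibbs sampling under bounded total influence. Other methods keep the posterior but use a different chain, by instantiating parameters [9] or adding auxiliary variables [10]. Theorem 3.1 preserves the chain itself, so every guarantee for the serial random-scan sampler carries over.

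The closest result is that of Liu and Yin [4], from whom we take the iteration and the idea of contracting disagreements. Their bound per sweep is proportional to an operator norm of the Dobrushin matrix. To see that this gives nothing for LDA, take one-word documents, two equally frequent words, two topics and $\alpha=\beta=1$. Put all tokens in one topic. Moving any token changes every other token's probability of choosing the second topic from about $1/2$ to about $4/7$ or $2/5$. Every off-diagonal influence is thus $\Omega(1)$, and every operator norm is $\Omega(N)$.

Chen et al. [11] allow contraction on a high-probability set, for Ising samplers. Exact simulations with polynomial speedups are known for matchings [12] and random-walk Metropolis [13]. Moustafa [14] uses speculation and prefix validation for hard online clustering, with linearly many repairs in the worst case. We know of no earlier sublinear bound on the rounds per sweep for exact simulation of the LDA sampler on arbitrary corpora.

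The contrast between fixed and random order parallels the one for greedy maximal independent sets [15]. Teng [16] gave an earlier obstruction to parallel simulation of a Markov chain. The identity relating $\Delta$ to time reversal is standard in stochastic thermodynamics [17]. Liu et al. [18] use small KL dissipation to study chains that have not mixed.

## 5 Discussion

OCC can be effective even when almost every pair of transactions touches common state. For the LDA sampler in random order, a long chain of conflicts requires both long documents and a substantial drop in divergence to the posterior.

The bounds are asymptotic, and we report no experiments. The unoptimized exponent of $m/\alpha_0$ in part (a) is about thirty, so the theorem does not predict practical running times. We also leave open the correct power of $L$, between $1/5$ and $2$, and whether another algorithm attains polylogarithmic depth for long documents from every start.

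## A Proof of serializability and basic estimates

### A.1 Proof of Theorem 3.1

Use induction on the committed transaction $u$. For all earlier $v$ in its window, $k_v^{m-1}=k_v^m$ is the serial label. Hence $\hat z^{m-1}_{u-1}$ is the serial state, and $k^m_u$ is the serial label. Every epoch commits at least one transaction, so the algorithm terminates. ∎

Each $k^j_u$ depends only on the initial state and the seeds up to $u$. Epoch boundaries are therefore stopping times. Given the committed past, the remaining seeds have their original law, even though aborted transactions have used them.

### A.2 Two standard inequalities

**Coupling.** Let $p,p'$ be positive distributions on the same labels, at total variation distance $\varepsilon$. With shared exponentials, both select $k$ with probability
$$\Big(\sum_j\max\{p_j/p_k,\,p'_j/p'_k\}\Big)^{-1}\ge\frac{\min(p_k,p'_k)}{1+\varepsilon}.$$
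They therefore disagree with probability at most $1-\frac{1-\varepsilon}{1+\varepsilon}\le\|p-p'\|_1$, as for the coupling in [4].

Suppose $p\propto W$ and $p'\propto W'$. Put $\delta_k=\ln(W'_k/W_k)$ and $p^x\propto W^{1-x}(W')^x$. Then $\partial_xp^x_k=p^x_k(\delta_k-\sum_jp^x_j\delta_j)$. If $p^x_k\le\bar p_k$ for all $x\in[0,1]$, integrating gives
$$\|p-p'\|_1\le2\sum_k\bar p_k|\delta_k|.\tag{1}$$

**Concentration.** Let $\xi_u\in[0,1]$ be adapted, with conditional means $\mu_u$. By convexity, $\mathbf E[e^{x\xi_u}\mid\text{past}]\le\exp((e^x-1)\mu_u)$ for real $x$. So $\exp\sum(\xi_u-2\mu_u)$ and $\exp\sum(\mu_u/2-\xi_u)$ are supermartingales. Each of
$$\sum\xi_u\le2\sum\mu_u+m/4,\qquad\sum\mu_u\le2\sum\xi_u+m/2\tag{2}$$
therefore fails with probability at most $e^{-m/4}$.

### A.3 Contraction within an epoch

Condition on the start $z$ of an epoch, and number its transactions from 1. Fix a set $\mathcal N\ni z$ of states and an integer $b\le N$ no larger than the window. Let $\tau$ be the first $u$ such that $\hat z^j_u\notin\mathcal N$ for some $j\le m$. Call the epoch **clean** if $\tau>b$ and $k^m_u=k^{m-1}_u$ for all $u\le b$. Write $\mathrm{dist}$ for Hamming distance.

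**Lemma A.1.** *Suppose $\sum_i\|p_i(\cdot\mid y)-p_i(\cdot\mid y')\|_1\le c\,\mathrm{dist}(y,y')$ for $y,y'\in\mathcal N$, and $cb\le N/2$. Then the epoch fails to be clean with probability at most $\Pr(\tau\le b)+N2^{1-m}$.*

*Proof.* Let $D_j$ count the $u\le\min(\tau,b)$ with $k^j_u\ne k^{j-1}_u$. The event $u\le\tau$ and the states $\hat z^j_{u-1},\hat z^{j-1}_{u-1}$ are determined before seed $u$. For $u\le\min(\tau,b)$, these states lie in $\mathcal N$ and differ in at most $D_j$ places. The coupling bound gives $\mathbf ED_{j+1}\le(cb/N)\mathbf ED_j\le\mathbf ED_j/2$. Since $D_1\le N$, we get $\Pr(D_m>0)\le N2^{1-m}$. ∎

We will take $b$ to be the smaller of the window length and $\lfloor x\rfloor$, for some $x$ depending on $z$. A clean epoch then has one of two outcomes:

- It commits its whole window. This happens at most $\lceil H/B\rceil$ times.
- It commits at least $\lfloor x\rfloor+1>x$ transactions whose serial input states lie in $\mathcal N$.

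## B Proof of scalability for count models (Theorem 3.2)

### B.1 Rounds and growth rates

Define the padded count, inflow and relative growth rate of counter $a$ by
$$h_a=n_a+\alpha_a+m,\qquad R_a(z)=\sum_i\sum_{k:\,a\in A(i,k)}p_i(k\mid z),\qquad\rho_a=R_a/h_a.$$
Put
$$g(z)=\max\{1,\max_a\rho_a(z)\},\qquad\mathcal G=\frac1N\sum_{u=0}^{H-1}g(z^u),\qquad\gamma=\frac{2m}{\alpha_0},\qquad\Lambda=(2\gamma)^{2r}.$$
For all $i$ and $a$,
$$h_a/\gamma\le n_a^{-i}+\alpha_a\le h_a.\tag{3}$$

Say that $y$ is **near** $z$ if $h_a(z)/2\le h_a(y)\le2h_a(z)$ for all $a$. By (3), the weights at two such states agree within a factor $(2\gamma)^r$. Hence the probabilities and inflows agree within $\Lambda$, and $\rho_a$ and $g$ agree within $2\Lambda$.

**Lemma B.1.** *With probability at least $1-1/(2H)$, the number of epochs is at most $\lceil H/B\rceil+32r\gamma\Lambda^2\mathcal G$.*

*Proof.* For an epoch starting at $z$, let $\mathcal N$ be the states near $z$, and take $x=N/(16r\gamma\Lambda g(z))$.

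For $y,y'\in\mathcal N$, let $e_a$ be the number of items counted by $a$ in exactly one of the two states. Then $\sum_ae_a\le2r\,\mathrm{dist}(y,y')$. By (3), the two values of $\ln(n_a^{-i}+\alpha_a)$ differ by at most $2\gamma e_a/h_a(z)$. Applying (1) with $\bar p_k=\Lambda p_i(k\mid z)$ gives
$$\sum_i\|p_i(\cdot\mid y)-p_i(\cdot\mid y')\|_1\le4\gamma\Lambda\sum_a\rho_a(z)e_a\le8r\gamma\Lambda g(z)\,\mathrm{dist}(y,y').$$
So Lemma A.1 applies.

To bound $\Pr(\tau\le b)$, fix a counter $a$ and a round $j$. A transaction $u\le\tau$ reads a state near $z$. It therefore draws a label counted by $a$ with conditional probability at most $\Lambda g(z)h_a(z)/N$. It picks an item that $a$ counts in $z$ with probability at most $h_a(z)/N$. Over $u\le\min(\tau,b)$, each of these probabilities sums to at most $h_a(z)/16$.

By (2), each kind of event occurs at most $h_a(z)/8+m/4\le h_a(z)/2$ times, except with probability $e^{-m/4}$. The first kind bounds the increase of the counter, and the second bounds its decrease. If these bounds hold for all $a$ and $j$, every tentative state at time $\min(\tau,b)$ is near $z$, so $\tau>b$.

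An epoch thus fails to be clean with probability at most $2m|\mathcal A|e^{-m/4}+N2^{1-m}\le1/(2H^2)$. There are at most $H$ epochs. A clean epoch that does not commit its whole window contributes at least $xg(z)/(2\Lambda N)=1/(32r\gamma\Lambda^2)$ to $\mathcal G$. ∎

It remains to bound $\mathcal G$, which depends only on the serial path. Exceptional events of total probability $1/H$ add at most one epoch in expectation.

### B.2 The growth of one counter

Write $h_a(u)$ for $h_a(z^u)$, and likewise for other quantities. Put $G_a(s,t)=N^{-1}\sum_{u=s}^{t-1}\rho_a(u)$.

**Lemma B.2.** *From any start, with probability at least $1-1/(2H)$, the following hold for all $a$ and all $s\le t\le H$ with $t-s\le N/16$:*

- *(i) $h_a(t)\ge h_a(s)/2$;*
- *(ii) $G_a(s,t)\le m$;*
- *(iii) $h_a(t)\le h_a(s)\exp(2G_a(s,t)+1/4)$.*

*Proof.* In the $\lfloor N/16\rfloor$ steps after $s$, the items counted by $a$ at time $s$ are picked at most $h_a(s)/16$ times in expectation. So (2) gives (i).

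Let $X_u$ and $Y_u$ be $1/h_a(u-1)$ times the indicators that the new label and the old label, respectively, of item $i_u$ are counted by $a$. Both lie in $[0,1/m]$. Their conditional means are $\rho_a(u-1)/N$ and at most $1/N$. Applying (2) to $mX_u$ and $mY_u$ over $s<u\le t$ gives
$$\sum X_u\le2G_a(s,t)+\tfrac14,\qquad G_a(s,t)\le2\sum X_u+\tfrac12,\qquad\sum Y_u\le\tfrac38.$$
Also $h_a(u)/h_a(u-1)=1+X_u-Y_u$, and
$$X_u/2-2Y_u\le\ln(1+X_u-Y_u)\le X_u.$$
The upper bound gives (iii). Since $h_a(t)/h_a(s)\le N+1$, the lower bound gives $\sum X_u\le2\ln(N+1)+3/2$. Hence $G_a(s,t)\le4\ln(N+1)+7/2\le m$. The total failure probability is at most $4H^2|\mathcal A|e^{-m/4}\le1/(2H)$. ∎

All pathwise bounds in the rest of this appendix are on the event of Lemma B.2. Split the times $0,\dots,H-1$ into at most $32T$ **blocks**, each of at most $N/16$ consecutive times.

### B.3 Proof of part (a)

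Define
$$\theta_{dk}=\frac{h_{dk}}{\alpha+m}\in[1,2L],\qquad Z_i=\sum_j\frac{\theta_{d_ij}\,h_{w_ij}}{h_j},\qquad\lambda_w=\sum_{i:\,w_i=w}\frac1{Z_i}.$$
By (3), $p_i(k\mid z)$ is within a factor $\gamma^3$ of $\theta_{d_ik}h_{w_ik}/(h_kZ_i)$. Therefore
$$\gamma^{-3}\lambda_w/h_k\le\rho_{wk}\le2L\gamma^3\lambda_w/h_k.\tag{4}$$
Since $\sum_wh_{wk}=n_k+V\beta+Vm$, we also have
$$h_k\le\sum_wh_{wk}\le\gamma h_k.\tag{5}$$

Split each block into **stages**. A new stage begins when $\min_kh_k$ exceeds twice its value at the start of the current stage. A block has at most $1+\log_2(N+1)\le m$ stages. Fix a stage with times $s,\dots,t$, and let $q=\min_kh_k(s)$. By (i), every $h_k$ is at least $q/2$ throughout the stage.

**Step 1: the smallest topic bounds the sum of $\lambda_w$.** Let $k^*$ be the smallest topic at time $t$. Then $h_{k^*}(t)\le2q$, so (i) gives $h_{k^*}\le4q$ throughout the stage. By (4), and (ii) for the counter $(w,k^*)$,
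$$\frac1N\sum_{u=s}^t\lambda_w(u)\le4\gamma^3mq\qquad\text{for every }w.\tag{6}$$

**Step 2: no topic grows by more than $\tilde O(L)$.** Put $q^*=8L\gamma^6mq$ and $F=40\gamma q^*/q=\tilde O(L)$. We claim that
$$h_k(v)\le Fh_k(u)\qquad\text{for }s\le u\le v\le t.\tag{7}$$
If $h_k(v)<q^*$, this follows from $h_k(u)\ge q/2$. Otherwise, let $u'\in[u,v]$ be the earliest time such that $h_k\ge q^*$ on all of $[u',v]$. Either $u'=u$ or $h_k(u')\le q^*+1$. In both cases $h_k(u')\le(4q^*/q)h_k(u)$.

By (4) and (6), $G_{wk}(u',v)\le1$ for every $w$. So (iii) gives $h_{wk}(v)\le10h_{wk}(u')$. Summing over $w$ and using (5) gives $h_k(v)\le10\gamma h_k(u')$, which proves (7).

**Step 3: growth rates decay within the stage.** By (i) and (7), each term of $Z_i$ falls by at most a factor $4F$ between times $u\le v$. Hence $\lambda_w(v)\le4F\lambda_w(u)$. Average this over $u\in[s,v]$ and use (6) and (4):
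$$\rho_{wk}(v)\le64LF\gamma^6m\,\frac{N}{v-s+1}.$$
For the other counters, $\rho_{dk}\le L$, and (5) gives $\rho_k=\sum_wh_{wk}\rho_{wk}/h_k\le\gamma\max_w\rho_{wk}$. Thus $g(v)\le\tilde O(L^2)\,N/(v-s+1)$.

Summing the harmonic series, the stage contributes $\tilde O(L^2)$ to $\mathcal G$. There are at most $32Tm$ stages, so $\mathcal G=\tilde O(TL^2)$. ∎

### B.4 Proof of part (b)

Call an interval $[s,t]$ with $t-s\le N/16$ a **surge** if $h_a(t)>2h_a(s)$ for some $a$. Call it a **collapse** if $h_a(t)<h_a(s)/2$ for some $a$. Let $S$ be the largest number of surges with disjoint interiors in $[0,H]$.

**Step 1: surges bound $\mathcal G$.** Split time into phases. The phase starting at $s$ consists of times $s,\dots,t-1$, where $t$ is the earliest of $H$, $s+\lfloor N/16\rfloor$, and the first later time whose state is not near $z^s$. By (i), in the last case $[s,t]$ is a surge. There are thus at most $32T+1+S$ phases.

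If $g(s)=1$, the phase contributes at most $2\Lambda$ to $\mathcal G$. Otherwise, choose $a$ with $\rho_a(s)=g(s)$. Throughout the phase,
$$g(u)\le2\Lambda\rho_a(s)\le4\Lambda^2\rho_a(u),$$
so by (ii) the phase contributes at most $4\Lambda^2m$. Hence $\mathcal G\le4\Lambda^2m(32T+1+S)$.

**Step 2: the drop in divergence bounds $\mathbf ES$.** This step is unconditional. Let $P$ be the Gibbs kernel. Define the forward and backward laws on paths by
$$\mathbb F=\nu_0(z^0)\prod_{t=1}^HP(z^{t-1},z^t),\qquad\mathbb B=\nu_H(z^H)\prod_{t=1}^HP(z^t,z^{t-1}).$$
By detailed balance,
$$\frac{\mathbb F}{\mathbb B}=\frac{\nu_0(z^0)/\pi(z^0)}{\nu_H(z^H)/\pi(z^H)},\qquad\text{so}\qquad\mathrm{KL}(\mathbb F\|\mathbb B)=\Delta.$$

Under $\mathbb B$, the reversed path is a Gibbs chain started from $\nu_H$, and $S$ is its largest number of collapses with disjoint interiors. By Lemma B.2(i), from any state a collapse occurs within $H$ steps with probability at most $1/(2H)$. Select collapses greedily by earliest completion time. These times are stopping times, so the strong Markov property gives $\mathbb B(S\ge j)\le(2H)^{-j}$. Thus $\mathbf E_{\mathbb B}e^S\le2$. The Donsker–Varadhan inequality now gives
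$$\mathbf E_{\mathbb F}S\le\mathrm{KL}(\mathbb F\|\mathbb B)+\ln\mathbf E_{\mathbb B}e^S\le\Delta+1.$$
Step 1 and Lemma B.1 complete the proof. ∎

### B.5 Proof of part (c)

Let $M_a$ be the number of items having some label counted by $a$. Then $\rho_a\le M_a$ and $\sum_aM_a\le rNK$. At most $r\sqrt{NK}$ counters have $M_a>\sqrt{NK}$, and $g$ is at most $\sqrt{NK}$ plus the sum of their rates. Applying (ii) in each block gives $\mathcal G\le(1+32rm)T\sqrt{NK}$. ∎

## C Proof of scalability for DP mixtures (Theorem 3.3)

Let $z$ have $K(z)$ clusters $C_k(z)$, of sizes $n_k$. Put $R_k=\sum_ip_i(k\mid z)$, define $R_{\rm new}$ likewise, and let
$$g(z)=R_{\rm new}+\kappa\sum_k(R_k/n_k+1).$$
For an epoch starting at $z$, take $x=N/(50mg(z))$. Let $\mathcal N$ consist of the states $y$ that use no new label and satisfy $|C_k(y)\triangle C_k(z)|\le n_k/(4\kappa)$ for all $k$.

Within $\mathcal N$, clusters with $n_k<4\kappa$ are unchanged. The others have at least $n_k/2$ points besides any given $i$. Pass from $C_k(y)\setminus\{i\}$ to $C_k(y')\setminus\{i\}$ by first adding and then removing points. By stability, the log weight changes by at most $2\kappa|C_k(y)\triangle C_k(y')|/n_k$.

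For $y'=z$ this is at most $1/2$. Probabilities in $\mathcal N$ are therefore within a factor $e$ of those at $z$, and $g(y)\ge g(z)/4$. By (1), Lemma A.1 applies with $c=4eg(z)$.

To bound $\Pr(\tau\le b)$, charge each tentative execution $4\kappa/n_k$ for picking a point of $C_k(z)$, $4\kappa/n_k$ for drawing label $k$, and $1$ for drawing a new label. Leaving $\mathcal N$ requires total charge at least 1. For $u\le\tau$, the expected charge per execution is at most $4eg(z)/N$. Markov's inequality gives $\Pr(\tau\le b)\le4e/50<1/4$.

Each epoch is thus clean with conditional probability at least $1/2$. A clean epoch that does not commit its whole window contributes at least $1/(200m)$ to $\mathcal G=N^{-1}\sum_{u<H}g(z^u)$. The expected number of epochs is therefore at most $2\lceil H/B\rceil+400m\,\mathbf E\mathcal G$.

Finally, let $\Phi(z)=\sum_k\sum_{j=1}^{n_k}1/j$. Removing a uniform point lowers $\Phi$ by $K(z)/N$ in expectation. Reinserting it raises $\Phi$ by at least $(R_{\rm new}+\frac12\sum_kR_k/n_k)/N$ in expectation. The drift of $\Phi$ is thus at least $(g(z)-3\kappa K(z))/(2\kappa N)$. Since $0\le\Phi(z)\le K(z)(1+\ln N)$, summing gives
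$$\mathbf E\mathcal G\le3\kappa\bar KT+2\kappa\bar K(1+\ln N).$$
Multiplying the number of epochs by $m$ proves the theorem. ∎

## D Proofs of the lower bounds

In this appendix the topics are 0 and 1.

### D.1 Proof of Theorem 3.4

Evaluating a monotone circuit with fan-in two and fan-out at most two is P-complete [19]. Take such a circuit and its input, with $n$ nodes, padded so that $n$ is large. Put $Q=n^{400}$. Each node is a word. The corpus, which can be built in logarithmic space, has three parts in this order.

1. **Gates.** For each gate $g$ in topological order, with inputs $a$ and $b$, include $(\ell_g+o(1))Q\ln Q$ two-word documents alternating between $(a,g)$ and $(b,g)$. Take $\ell_g=0.4$ for AND and $\ell_g=0.7$ for OR. All labels start at 0.
2. **Readout.** Include a one-word document containing the output node, with label 0.
3. **Padding**, in one-word documents. Every node gets $Q^2$ tokens with label 0. Every true input also gets $(1+o(1))Q\ln Q$ tokens with label 1. One extra word gets $Q^4$ tokens with label 0 and $Q^3$ with label 1.

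Let $y_w=1+n_{w1}$. Until the padding is reached, $y_w$ never decreases, $n_{w0}+1=(1+o(1))Q^2$ for every node $w$, and $(n_0+V)/(n_1+V)=(1+o(1))Q$. So a token of word $w$ chooses label 1 with odds
$$(1+o(1))\,f\,y_w/Q,\tag{8}$$
uniformly. Here $f=3$ if the other token in its document has label 1, $f=1/3$ if that token has label 0, and $f=1$ at the readout.

**False nodes stay low.** Stop the process if some false node reaches $y_w\ge Q^{0.95}$. Before then, a first token whose word is false takes label 1 with probability $o(1)$. By (8), a document containing a false word $w$ multiplies the conditional expectation of $y_w$ by at most $1+(f^*+o(1))/Q$. Here $f^*=3$ if $w$ follows a true word in the document, and $f^*=1/3$ otherwise.

Up to factors $1+o(1)$, the sum of $f^*/Q$ is at most $(0.7/3)\ln Q$ over the documents where $w$ comes first, since its fan-out is at most two. Over the documents where it comes second, the sum is at most $0.4\cdot\frac53\ln Q$ for an AND gate and $(0.7/3)\ln Q$ for an OR gate. The total is at most $(0.9+o(1))\ln Q$.

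The stopped $y_w$ therefore has expectation at most $Q^{0.9+o(1)}$. The probability of stopping is at most $nQ^{-0.05+o(1)}=o(1)$.

**True nodes become high.** Call $w$ high if $y_w\ge(Q\ln Q)/100$. True inputs start high. Consider a true gate $g$ whose true inputs are high when its documents are reached. By (8), a first token with a high word takes label 1 with probability $1-o(1)$. Let
$$\psi(y)=\sum_{j=1}^{y-1}(Q/j+3).$$
Since $f\le3$, a token of $g$ takes label 1 with probability at least $(1-o(1))f/(Q/y_g+3)$. It thus raises $\psi(y_g)$ by at least $(1-o(1))f$ in expectation, and by at most $Q+3$.

Let $\xi_u\in[0,1]$ be the increase during the gate's $u$th document, divided by $Q+3$, and let $\mu_u$ be its conditional mean. Then
$$\sum\mu_u\ge\big(\min\{0.4\cdot3,\ 0.7\cdot\tfrac53\}-o(1)\big)\ln Q=(\tfrac76-o(1))\ln Q.$$
As $1-e^{-0.1}\ge0.095$, the process $\exp\sum(0.095\mu_u-0.1\xi_u)$ is a supermartingale. Hence $\sum\xi_u\ge1.05\ln Q$, except with probability at most $Q^{-0.005}=n^{-2}$. In that case $\psi(y_g)\ge1.05\,Q\ln Q$.

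A word that is not high has $\psi(y)\le Q(1+\ln y)+3y\le(1.03+o(1))Q\ln Q$, so $g$ is high. By induction and a union bound, all true nodes become high with probability $1-o(1)$.

By (8), the readout token receives the value of the circuit with probability $1-o(1)$, and it is not visited again. A sampler within total variation $1/10$ therefore evaluates the circuit with probability greater than $2/3$. ∎

### D.2 Proof of Proposition 3.5

Let $M$ be a large twentieth power. Take a path with $J=M^{1/5}$ edges, whose vertices alternate between documents and words. Each edge represents $M$ tokens. The first edge starts with label 1 and the others with label 0. Add a word $w^0$ with $M^{5/2}$ tokens of label 0 and a word $w^1$ with $M^2$ tokens of label 1, each in its own documents of length $M$. Thus $L=2M$.

Consider the first $\lfloor N/16\rfloor$ transactions. With probability $1-o(1)$, they pick at most half the tokens of each edge and of each added document. Take any serial or tentative state of these transactions in which no token of $w^0$ has label 1. A token of $w^0$ then has odds $\Theta(M^{-3})$ for label 1. A token on any edge $uv$ after the first has odds
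$$\Theta\big((x_u+1)(x_v+1)M^{-3/2}\big),$$
where $x_u$ counts the other tokens with label 1 at vertex $u$.

**The algorithm advances one edge per round.** A transaction selects label 1 exactly when $E_{t,1}/E_{t,0}$ is below its odds. With probability $1-o(1)$, no transaction on $w^0$ has this ratio as small as $O(M^{-3})$, and none on the path has it as small as $O(M^{-3/2})$. By induction on rounds, $w^0$ never receives label 1. A path token after the first edge receives label 1 only by reading a state with label 1 on the same or an adjacent edge. Reaching the last edge therefore takes at least $J-1$ rounds.

**The serial chain reaches the last edge.** Suppose a vertex $u$ has reached $M^{3/4}$ tokens with label 1. By Lemma B.2(i), it keeps $\Omega(M^{3/4})$ of them. While the next vertex $v$ has fewer than $M^{3/4}$, each unpicked token on $uv$ would choose label 1 with probability $\Omega((x_v+1)M^{-3/4})$. So the counter $(v,1)$ has growth rate $\Omega(M^{1/4}/m)$.

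By Lemma B.2(ii), this lasts $O(m^2M^{-1/4}N)$ steps. The serial chain thus crosses all $J$ edges in $o(N)$ steps. By Theorem 3.1, Algorithm 1 must reproduce this crossing, so it uses at least $J-1=\Omega(L^{1/5})$ rounds. ∎
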